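# Conditional mode regression under strong mixing: the minimax rate in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the conditional mode of a real response given a covariate in a semi-metric space, from $\alpha$-mixing data. We find the minimax $L^p$ risk up to constants, for every $p>0$, every law of the covariate and every polynomial or geometric mixing rate, with or without a condition on joint small ball probabilities. For small $p$ the mixing rate can be arbitrary. The estimator that attains the risk uses neither the mixing rate nor the small ball probabilities. We also give conditions under which the usual kernel estimator is optimal.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be identically distributed variables in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. We observe the first $n$ of them. Fix $x\in\mathcal F$ and put $B(x,h)=\{x':d(x,x')<h\}$ and $\phi(h)=P(X_1\in B(x,h))$. Write $f^{x'}$ for the conditional density of $Y_1$ given $X_1=x'$. The quantity to be estimated is the maximiser $\theta$ of $f^x$ on a compact interval, which we take to be $S=[0,1]$. The usual estimator $\widehat\theta$ maximises

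$$
\widehat f^x(y)=\frac{\sum_{i=1}^nK_i\,H((y-Y_i)/h_H)}{h_H\sum_{i=1}^nK_i},\qquad K_i=K(d(x,X_i)/h_K),\tag{1}
$$

where $K,H$ are kernels, $h_K,h_H$ are bandwidths and $0/0=0$. We ask how small the $L^p$ error of an estimator of $\theta$ can be when the sequence is strongly mixing.

The functional theory begins with Ferraty, Laksaci and Vieu (2005, 2006), who treated mixing and independent data. If the peak has order $j$ and the conditional density has Hölder exponents $b$ in $x$ and $b_2$ in $y$, their approach gives almost complete bounds of the form

$$
h_K^{b/j}+h_H^{b_2/j}+\Big(\frac{\log n}{nh_H\phi(h_K)}\Big)^{1/(2j)}.\tag{2}
$$

Ezzahrioui and Ould-Saïd (2010) proved asymptotic normality under additional smoothness. Chaouch, Laïb and Louani (2017) obtained almost sure rates for ergodic data, and Yuan and Dette (2022) obtained uniform rates for dependent vector covariates.

Convergence in $L^p$ was studied by Dabo-Niang and Laksaci (2007, 2008). The second of these papers is our starting point. It takes $p\ge j$ and mixing coefficients $O(k^{-a})$ with $a$ above a threshold larger than $p+1$. Under a joint small ball condition and restrictions on $h_K$, it states that

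$$
\|\widehat\theta-\theta\|_p=O\big(h_K^{b/j}+h_H^{b_2/j}+(n\phi(h_K))^{-1/(2j)}\big).\tag{3}
$$

The last term does not involve $h_H$, and (3) is false for ordinary kernels (Remark 2).

Minimax results are available for independent data. For the mode of a density, see Donoho and Liu (1991) and Arias-Castro, Qiao and Zheng (2022). For the conditional distribution function given a functional covariate, see Chagny and Roche (2014). Under dependence, upper bounds for kernel estimators can be slower, and Johannes and Subba Rao (2007) asked whether such bounds are close to minimax. We know of no lower bound for the conditional mode that reflects dependence.

We prove matching upper and lower bounds. For example, suppose that $\phi(h)\asymp h^\tau$ and that the only assumption on dependence is $\alpha(k)\le k^{-a}$ with $a>1$. Then for every $p>0$ the minimax $L^p$ risk has order

$$
n^{-1/(2j+\kappa+\kappa/a)}+n^{-a/p},\qquad \kappa=1+\tau j/b .
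$$

The general result allows non-summable mixing coefficients and needs no regularity of $\phi$. It also determines when a joint small ball condition restores the rate of the independent case.

Our estimator combines two known devices. One is the recursive refinement of a histogram, due in this form to Arias-Castro, Qiao and Zheng (2022), which we carry out in $x$ and $y$ together. The other is a median over blocks, recently studied for $\alpha$-mixing nonparametric problems by Lovas and Tukora (2026). The lower bound uses rare and long-lived hidden states, in the spirit of the examples of Doukhan, Massart and Rio (1994).

Section 2 describes the model, Section 3 contains the theorems, and Section 4 gives explicit rates for functional time series. The lemmas are proved in the Appendix.

## 2. Notation and Assumptions

**Definition 1.** *The strong mixing coefficients of $(Z_i)$ are*

$$
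\alpha(k)=\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\sigma(Z_i,\,i\le l),\ A'\in\sigma(Z_i,\,i\ge l+k),\ l\ge1\}.
$$

Fix real numbers $j,b>0$, $L\ge1$ and $\gamma_1,\gamma_2\in[0,2]$. Fix also a probability $\mu$ on $\mathcal F$ and a nonincreasing sequence $(\alpha_k)_{k\ge1}$ in $[0,1]$ that tends to $0$. Let $\mathcal P$ be the class of identically distributed sequences, each with a version of its conditional density, that satisfy the following.

(A1) $X_1$ has law $\mu$, and $\phi(h)>0$ for all $h>0$.

(A2) $\alpha(k)\le\alpha_k$ for all $k\ge1$.

(A3) For all $i\ne k$, $h\in(0,1]$ and intervals $I\subset S$,
$$P\big(Z_i\in B(x,h)\times I,\ Z_k\in B(x,h)\times I\big)\le L\,\phi(h)^{\gamma_1}|I|^{\gamma_2}.$$

(A4) For $x'\in B(x,1)$ and $y\in S$, we have $f^x(y)\le L$ and $|f^{x'}(y)-f^x(y)|\le L\,d(x,x')^b$.

(A5) There is $\theta\in S$ such that $L^{-1}|y-\theta|^j\le f^x(\theta)-f^x(y)\le L|y-\theta|^j$ for $y\in S$.

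Assumption (A3) is empty when $\gamma_1=\gamma_2=0$. When $\gamma_2=0$ it follows from a condition on the covariates alone. Hypothesis (H3) of Dabo-Niang and Laksaci (2008) is such a condition, with $\gamma_1=1+1/a$ and an extra factor $n^{-1/a}$. If in addition $(Y_i,Y_k)$ has a uniformly bounded density given $(X_i,X_k)$, one may take $\gamma_2=2$.

Assumption (A4) follows from their (H4) after rescaling $d$. Assumption (A5) follows from their (H5), the uniqueness of the mode, and the condition $f^{x(j)}(\theta)\neq0$ used in their proof. We do not need differentiability.

For $r\in(0,1]$, put $h=r^{j/b}$ and

$$
q(r)=r\phi(h),\qquad t(r)=r^jq(r),\qquad \chi(r)=\min\{q(r),\phi(h)^{\gamma_1}r^{\gamma_2}\},\qquad w(r)=\max\Big\{t(r),\frac{t(r)^2}{\chi(r)}\Big\}.
$$

Here $q$ is the size of a cell $B(x,h)\times I$ with $|I|=r$, and $t$ is the accuracy with which its probability has to be estimated. The probability of visiting the cell at two given times is $O(\chi)$. Define

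$$
D(r)=\sum_{k\ge1:\ \alpha_k>w(r)}\min\{\chi(r),\alpha_k\},\qquad N(r)=\frac{q(r)+D(r)}{t(r)^2},
$$

$$
r_n=\inf\{r\in(0,1]:N(r)\le n\},\qquad \inf\emptyset=1 .\tag{4}
$$

The function $q$ is increasing, while $\chi/q^2$ is nonincreasing and at least $1$. Hence $w$ is increasing, $w\le1$, and $N$ is decreasing. Since $r^{-2j-1}\le N(r)<\infty$, we have $r_n\ge n^{-1/(2j+1)}$ and $r_n\to0$.

We write $\|\xi\|_p=(E|\xi|^p)^{1/p}$. The letters $C,c$ denote positive constants that may change from line to line.

## 3. Main results

Fix $R\ge1+(4L^2)^{1/j}$ and put $g_l=2^{-l}$. From a block of consecutive observations, compute $T_0=1/2,T_1,T_2,\dots$ as follows. Among the closed dyadic intervals $I\subset S$ of length $g_l$ whose midpoint is within $3Rg_l$ of $T_{l-1}$, take the leftmost one that maximises

$$
\#\{i\text{ in the block}:\ d(x,X_i)<g_l^{j/b},\ Y_i\in I\}.
$$

Let $T_l$ be its midpoint. The block estimate is $T=T_{\lceil\log_2n\rceil}$.

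Next fix an integer $\nu>p/j$ and form $4\nu-3$ consecutive blocks of length $m=\lfloor n/(4\nu-3)\rfloor$. Let $\widetilde\theta$ be the median of their block estimates. This estimator depends on $j/b$, $R$ and $\nu$. It does not depend on $\mu$, $(\alpha_k)$, $\gamma_1$ or $\gamma_2$.

**Theorem 1.** *For every $p>0$ and $n\ge4\nu-3$,*

$$
\sup_{\mathcal P}\|\widetilde\theta-\theta\|_p\le C\big(r_n+(\nu-1)\,\alpha_m^{1/p}\big),
$$

*where $C$ depends only on $j,p,L,R$ and $\nu$.*

**Proof.** If $|\widetilde\theta-\theta|>u$, then at least $2\nu-1$ block estimates are farther than $u$ from $\theta$. At least $\nu$ of these come from blocks whose indices have the same parity, and such blocks are more than $m$ apart. Apply Definition 1 a total of $\nu-1$ times, and then Lemma 3 below. A union bound over the choices of blocks gives

$$
P(|\widetilde\theta-\theta|>u)\le C(r_n/u)^{j\nu}+C(\nu-1)\alpha_m .
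$$

Multiply by $pu^{p-1}$ and integrate over $[r_n,1]$. Since $j\nu>p$, we get $E|\widetilde\theta-\theta|^p\le Cr_n^p+C(\nu-1)\alpha_m$. ∎

In the next three lemmas, $P_m$ is the empirical measure of a block of $m\le n$ consecutive observations, $T$ is its block estimate, and $P(A)$ stands for $P(Z_1\in A)$.

**Lemma 1.** *Let $M\ge1$ be an integer. Suppose that every sum of $k\le M$ consecutive variables $\mathbf 1_A(Z_i)$ has variance at most $kV$. Then, with an absolute constant $C$,*

$$
E|P_m(A)-P(A)|\le\sqrt{2V/m}+C\min\big\{\alpha(M),\sqrt{\alpha(M)V/M}\big\}.
$$

**Lemma 2.** *Assume (A1)–(A4). Let $N(r)\le n$ and $r\le g\le1$. Let $A=B(x,g^{j/b})\times I$, where $I\subset S$ is an interval of length $g$. Then*

$$
E|P_m(A)-P(A)|\le C\sqrt{n/m}\;q(g)\,r^j .
$$

**Lemma 3.** *Under (A1)–(A5), $P(|T-\theta|>u)\le C\sqrt{n/m}\,(r_n/u)^j$ for all $u>0$.*

We turn to the lower bound. Let $\mathcal R_{n,p}=\inf_{\theta^*}\sup_{\mathcal P}\|\theta^*-\theta\|_p$. The infimum is over all estimators based on $Z_1,\dots,Z_n$, including those that use every parameter of the class.

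**Theorem 2.** *Let $L\ge\max(7,2^{j+1})$. For every $p>0$ and $n\ge1$,*

$$
\mathcal R_{n,p}\ge c\big(r_n+\alpha_{2n}^{1/p}\big),
$$

*where $c$ depends only on $j$ and $p$. The bound remains true over the strictly stationary members of $\mathcal P$ with $\theta\in[3/8,5/8]$.*

**Proof.** Call a strictly stationary sequence $W=(W_i)$ with values in $[-1,1]$ *$r$-admissible* if its mixing coefficients are at most $\alpha_k$ and

$$
EW_1=\frac{t(r)}{40},\qquad E|W_1|\le\frac{q(r)}5,\qquad E|W_iW_k|\le\frac{\chi(r)}5\quad(i\ne k).\tag{5}
$$

Let $\mathcal A_n(W)$ be one minus the total variation distance between the laws of $(W_1,\dots,W_n)$ and $-(W_1,\dots,W_n)$. Lemma 4 below reduces our problem to that of distinguishing $W$ from $-W$. Combine it with Lemma 5(i) at $r=r_n/2$, where $N(r)>n$, and then with Lemma 5(ii). ∎

**Lemma 4.** *Let $L\ge\max(7,2^{j+1})$. If $W$ is $r$-admissible, then $\mathcal R_{n,p}^p\ge c\,r^p\mathcal A_n(W)$. Two strictly stationary laws with modes in $[3/8,5/8]$ suffice for this bound.*

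**Lemma 5.** *(i) If $N(r)\ge n$, there is an $r$-admissible $W$ with $\mathcal A_n(W)\ge1/2$.*

*(ii) There is a $1$-admissible $W$ with $\mathcal A_n(W)\ge\alpha_{2n}/8$.*

**Remark 1.** Suppose that $j$ is an even integer, $b\le1$, and $d$ satisfies the triangle inequality. Then the densities constructed for Lemma 4 satisfy (H4) and (H5) of Dabo-Niang and Laksaci (2008), with constants independent of $r$. Their smoothness assumptions therefore do not allow a faster rate.

When $p<j$ we may take $\nu=1$. Using also $r_n\ge n^{-1/(2j+1)}$, we obtain the following.

**Corollary 1.** *Let $L\ge\max(7,2^{j+1})$.*

*(i) If $p<j$, then $\mathcal R_{n,p}\asymp r_n$ for every sequence $(\alpha_k)$.*

*(ii) If $\alpha_k=O(k^{-p/(2j+1)})$, then $\mathcal R_{n,p}\asymp r_n$.*

*(iii) If $\alpha_k=O(\alpha_{2k})$, then $\mathcal R_{n,p}\asymp r_n+\alpha_n^{1/p}$ for every $p>0$.*

In the remaining cases, the two theorems differ only by a constant factor in the lag at which $(\alpha_k)$ is evaluated.

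Our last theorem replaces (3) for the kernel estimator itself. Assume that $K$ lies between two positive constants on $[0,1)$ and vanishes elsewhere. Assume that $H$ is a Lipschitz probability density supported in $[-1,1]$, and that $h_K\le1$. Let $\widehat\theta$ be a measurable maximiser of (1) on a closed interval $S'\subset[h_H,1-h_H]$ containing $\theta$.

**Theorem 3.** *Assume (A1)–(A5) with $\alpha_k\le Ck^{-a}$, and let $\max\{2,(p+1)/j\}<s<a+1$. Put $\bar q=h_H\phi(h_K)$, $\bar\chi=\min\{\bar q,\phi(h_K)^{\gamma_1}h_H^{\gamma_2}\}$ and*

$$
\sigma=\Big(\frac{\bar q+\bar\chi^{1-1/a}}{n\bar q^2}\Big)^{1/2}+\big(n\bar q^{1+1/a}\big)^{-(s-1)/s}.
$$

*Then, with $C$ independent of $n$, of the bandwidths and of the law in $\mathcal P$,*

$$
\|\widehat\theta-\theta\|_p\le C\Big(h_K^{b/j}+h_H+(\sigma^s/h_H)^{1/(js-1)}\Big).
$$

*In particular, let $\gamma_1=\gamma_2=0$ and $\alpha_k\asymp k^{-a}$ with $a>\max\{1,(p+1)/j-1\}$. Then the bandwidths $h_H=2r_n$ and $h_K=h_H^{j/b}$ give the minimax rate $r_n$.*

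**Proof.** Write $g=h_H$. The point $\widehat\theta$ also maximises

$$
G(y)=\frac1{ng\,EK_1}\sum_{i=1}^nK_iH\Big(\frac{y-Y_i}g\Big),\qquad\text{whose mean is}\qquad EG(y)=\frac{E\big[K_1\int H(z)f^{X_1}(y-gz)\,dz\big]}{EK_1}.
$$

By (A4) and (A5), for $y\in S'$ with $|y-\theta|\ge2g$,

$$
EG(\theta)-EG(y)\ge L^{-1}(|y-\theta|/2)^j-Lg^j-2Lh_K^b .
$$

Put $u=C_1(g+h_K^{b/j})+(\sigma^s/g)^{1/(js-1)}$. If $C_1\ge2$ is large enough, the right side is at least $c|y-\theta|^j$ whenever $|y-\theta|\ge u$.

Let $\Xi_k$ be the supremum of $|G(y)-EG(y)|$ over those $y\in S'$ with $kg\le|y-\theta|\le(k+1)g$. If $\widehat\theta$ lies in this set and $kg\ge u$, then $\Xi_0+\Xi_k\ge c(kg)^j$. Markov's inequality and Lemma 6 below give

$$
E|\widehat\theta-\theta|^p\le(u+g)^p+C\sigma^s\sum_{k\ge u/g}(kg)^{p-js}\le Cu^p+C\sigma^sg^{-1}u^{p+1-js}\le Cu^p .
$$

For the last assertion take $r=2r_n$. Then $\chi=q$ and $w=t<q$, so $D\ge cq^{1-1/a}$ for large $n$. The inequality $N(r)\le n$ gives $nq^{1+1/a}\ge cr^{-2j}$. Hence $\sigma\le Cr^j$, and all three terms of the bound are $O(r)$. ∎

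**Lemma 6.** *Under the conditions of Theorem 3, $\|\sup_{y\in I}|G(y)-EG(y)|\,\|_s\le C\sigma$ for every interval $I\subset S'$ of length at most $h_H$.*

**Remark 2.** The bound (3) is stated under the hypothesis that $|H(y)-H(z)|\le Cg(|y-z|)$ for an integrable function $g$. This gives $|H(y)|\le|H(y+u)|+Cg(u)$, and integrating over $u>0$ forces an integrable $H$ to vanish. So no kernel satisfies the hypothesis literally.

If it is read as a Lipschitz condition, (3) is false. Take independent pairs, with $X_1$ uniform on $[0,1]$, $x=0$, and $Y_1$ independent of $X_1$ with density $6y(1-y)$. Take $K(u)=2-u$ on $[0,1)$, $H(u)=(1-|u|)_+$, $h_K=n^{-1/2}$ and $h_H=n^{-3}$. The other hypotheses hold for large $a$, and the right side of (3) tends to $0$. With probability tending to one, some $K_i$ is positive and the $Y_i$ are more than $2h_H$ apart. On that event $\widehat\theta$ is the response of the nearest neighbour of $x$. This response has the law of $Y_1$, so $\widehat\theta$ is inconsistent.

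## 4. Application

Cut a stationary process $(\xi_u)_{u\ge0}$ into curves $X_i=(\xi_{i-1+u})_{0\le u<1}$. Let $Y_i$ be a real feature of $X_{i+1}$, such as its maximum. Then $\theta$ is the modal forecast of this feature after a given curve $x$.

The mixing coefficient of $(Z_i)$ at lag $k\ge2$ is at most that of $(X_i)$ at lag $k-1$. Since $Y_i$ is a function of $X_{i+1}$, the pair $(Y_i,Y_{i+1})$ has no density given $(X_i,X_{i+1})$. Theorems 1 and 3 do not need one. The rates below are upper bounds for each such series that satisfies (A1)–(A5), and they are exact over $\mathcal P$ when $L\ge\max(7,2^{j+1})$.

**Polynomial small ball probabilities.** Let $\phi(h)\asymp h^\tau$, and put

$$
\kappa=1+\tau j/b,\qquad\kappa'=\max\{\kappa,\ \gamma_1(\kappa-1)+\gamma_2\}.
$$

Then $q\asymp r^\kappa$, $t\asymp r^{\kappa+j}$ and $\chi\asymp r^{\kappa'}$. For independent data $D=0$, and the minimax rate is $n^{-1/(\kappa+2j)}$. With $j=2$ and $b=b_2=1$ this is $n^{-1/(5+2\tau)}$, whereas the best choice of bandwidths in (2) gives $(\log n/n)^{1/(6+2\tau)}$.

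Now let $\alpha_k\asymp k^{-a}$ with $a>0$. If $\kappa'\ge\kappa+j$, then $w\asymp t^2/\chi\ge c\chi$ and $D\asymp\chi w^{-1/a}$. If $\kappa'<\kappa+j$, then $w=t$ for small $r$. In that case $D$ has order $\chi^{1-1/a}$, $\log(1/r)$ or $t^{1-1/a}$, according as $a>1$, $a=1$ or $a<1$. Corollary 1 gives

$$
\mathcal R_{n,p}\asymp n^{-1/\max(\kappa+2j,\ \Lambda)}+n^{-a/p},\qquad
\Lambda=\begin{cases}
(1+1/a)(2\kappa+2j-\kappa'),&\kappa'\ge\kappa+j,\\
2\kappa+2j-(1-1/a)\kappa',&\kappa'<\kappa+j,\ a>1,\\
(1+1/a)(\kappa+j),&\kappa'<\kappa+j,\ a<1.
\end{cases}
$$

When $\kappa'<\kappa+j$ and $a=1$, the first term is $(\log n/n)^{1/(2\kappa+2j)}$.

Without a joint condition we have $\kappa'=\kappa$, and no polynomial mixing rate allows the rate of the independent case. At the other extreme, let $\gamma_1=\gamma_2=2$ and $\kappa\ge j$. Then the rate of the independent case holds if and only if $a\ge\max\{2j/\kappa,\ p/(\kappa+2j)\}$. This threshold can be smaller than $1$.

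If $\alpha_k\asymp\rho^k$ with $0<\rho<1$, then $D\asymp\chi\log(1/r)$. For every $p$, the minimax rate is $n^{-1/(\kappa+2j)}$ when $\kappa'>\kappa$, and $(\log n/n)^{1/(\kappa+2j)}$ when $\kappa'=\kappa$. Under geometric mixing alone, a logarithm is therefore unavoidable even at a single point $x$.

**Exponential small ball probabilities.** Let $\log(1/\phi(h))\asymp h^{-\tau}$ as $h\to0$, as happens for many Gaussian processes. Let $\alpha_k=O(k^{-a})$ for some $a>0$. Then $1/q\le N\le Ct^{-2-1/a}$, so $\log N(r)\asymp r^{-j\tau/b}$. Hence $\mathcal R_{n,p}\asymp(\log n)^{-b/(j\tau)}$ for all $a$, $p$, $\gamma_1$ and $\gamma_2$.

## 5. Appendix

We use the covariance inequalities of Ibragimov and Davydov (see Rio, 2017, Chapter 1). If $\eta$ is a function of $(Z_i)_{i\le l}$ and $\zeta$ is a function of $(Z_i)_{i\ge l+k}$, then, with $C$ absolute,

$$
|\mathrm{Cov}(\eta,\zeta)|\le C\|\eta\|_\infty\min\big\{\alpha(k)\|\zeta\|_\infty,\ \sqrt{\alpha(k)}\,\|\zeta\|_2\big\}.\tag{6}
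$$

**Proof of Lemma 1.** We use the classical approximation of block sums by martingale differences. Cut the $m$ indices into consecutive groups of length $M$, the last one possibly shorter. Let $U_l$ be the sum of $\mathbf 1_A(Z_i)-P(A)$ over group $l$. Let $U_l'$ be its conditional expectation given the first $l-2$ groups, with $U_1'=U_2'=0$.

The variables $U_l-U_l'$ with $l$ even are orthogonal, and so are those with $l$ odd. Since $E(U_l-U_l')^2\le EU_l^2$,

$$
E\Big|\sum_l(U_l-U_l')\Big|\le\sqrt{2mV}.
$$

For $l\ge3$, inequality (6) gives

$$
E|U_l'|=\mathrm{Cov}(\operatorname{sign}U_l',\,U_l)\le C\min\big\{M\alpha(M),\sqrt{\alpha(M)MV}\big\}.
$$

There are at most $m/M$ such indices $l$. Add the bounds and divide by $m$. ∎

**Proof of Lemma 2.** When their argument is omitted, $q,t,\chi,w,D$ are evaluated at $r$. Take

$$
M=\max\big\{1+\#\{k:\alpha_k>w\},\ \lceil q/\chi\rceil\big\},
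$$

so that $\alpha(M)\le w$. By (A4), $P(A)\le2Lq(g)$. Together with (A2), (A3) and $q(g)^2\le\chi(g)$, this gives

$$
|\mathrm{Cov}(\mathbf 1_A(Z_i),\mathbf 1_A(Z_{i+k}))|\le C\min\{\chi(g),\alpha_k\}.
$$

The function

$$
v(g)=\frac1{q(g)}+\sum_{1\le k<M}\frac{\min\{\chi(g),\alpha_k\}}{q(g)^2}
$$

is nonincreasing. So Lemma 1 applies with $V=Cq(g)^2v(r)$.

If $M$ equals the first term of the maximum that defines it, then $\sum_{1\le k<M}\min(\chi,\alpha_k)=D$. Otherwise this sum is at most $(M-1)\chi\le q$. In both cases $q\le M\chi$. Therefore

$$
q^2v(r)\le2(q+D)\le2nt^2\qquad\text{and}\qquad q^2v(r)\le2M\chi .
$$

Since $q(g)\ge q$, Lemma 1 gives

$$
E|P_m(A)-P(A)|\le C\,\frac{q(g)}q\Big(t\sqrt{n/m}+\min\{w,\sqrt{w\chi}\}\Big).
$$

The minimum is at most $t$, because $w$ equals $t$ or $t^2/\chi$. Finally, $t/q=r^j$. ∎

**Proof of Lemma 3.** There is nothing to prove if $r_n=1$. Otherwise fix $r$ with $N(r)\le n$, and note that $r\ge1/n$. Call level $l$ *good* if $|T_l-\theta|\le Rg_l$. Level $0$ is good.

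Let $l\ge1$ with $g=g_l\ge r$, and write $B=B(x,g^{j/b})$. Let $I^*$ be a dyadic interval of length $g$ containing $\theta$. Let $\mathcal I$ be the set of dyadic intervals of length $g$ whose midpoint is at a distance in $(Rg,5Rg]$ from $\theta$. This set is deterministic and has at most $10R+1$ elements.

Suppose that level $l-1$ is good, so that $|T_{l-1}-\theta|\le2Rg$. Then $I^*$ is a candidate at level $l$, and every candidate has its midpoint within $5Rg$ of $\theta$. If level $l$ is not good, it follows that $P_m(B\times I)\ge P_m(B\times I^*)$ for some $I\in\mathcal I$.

By (A4) and (A5), for $I\in\mathcal I$,

$$
P(B\times I^*)\ge q(g)\big(f^x(\theta)-2Lg^j\big),\qquad P(B\times I)\le q(g)\big(f^x(\theta)-L^{-1}(R-\tfrac12)^jg^j+Lg^j\big).
$$

By the choice of $R$, these probabilities differ by at least $q(g)g^j$. Markov's inequality and Lemma 2 now give

$$
P(\text{level }l-1\text{ is good and level }l\text{ is not})\le C\sqrt{n/m}\,(r/g_l)^j .
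$$

Summing this geometric series over the levels up to $l$, we get the same bound for the probability that level $l$ is not good.

By construction $|T-T_l|\le3R\sum_{k>l}g_k=3Rg_l$. So $|T-\theta|\le4Rg_l$ when level $l$ is good. If $8Rr\le u<1$, choose $l$ with $u/2<4Rg_l\le u$. Then $g_l\ge r\ge1/n$, so this level is computed, and

$$
P(|T-\theta|>u)\le C\sqrt{n/m}\,(r/u)^j .
$$

For other values of $u$ this inequality is trivial. Take the infimum over $r$. ∎

**Proof of Lemma 4.** Put $h=r^{j/b}$, $I=[(1-r)/2,(1+r)/2]$ and $A=B(x,h)\times I$. The quantities $q,t,\chi$ are evaluated at $r$.

*Two densities.* Let $\psi$ be an even $C^\infty$ function supported in $[-4,4]$, with $\psi(1)=1$ and $|\psi'|\le1/2$. Put $\lambda=10^{-1/j}r/8$ and

$$
\Gamma_\pm(z)=z\mp\lambda\psi(z/\lambda),\qquad f_\pm(y)=c_0-\tfrac12|\Gamma_\pm(y-\tfrac12)|^j\quad(y\in S).
$$

Since $\Gamma_-(-z)=-\Gamma_+(z)$, a single constant $c_0$ makes both functions integrate to one.

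We have $1/2\le\Gamma_\pm'\le3/2$ and $\Gamma_\pm(\pm\lambda)=0$. Also $\Gamma_\pm(z)=z$ for $|z|\ge4\lambda$, where $4\lambda\le r/2$. It follows that $1/2\le f_\pm\le3/2$, and that $f_\pm$ satisfies (A5) with mode $\theta_\pm=1/2\pm\lambda$.

Put $\bar f=(f_++f_-)/2$ and $\Delta=(f_+-f_-)/2$. Then $\Delta$ is supported in $I$, has integral $0$, and satisfies $|\Delta|\le(4\lambda)^j/4\le r^j/40$. Put $\omega(x')=(1-d(x,x')^b/r^j)_+$, which vanishes outside $B(x,h)$. The conditional densities

$$
f_\pm^{x'}=\bar f\pm\omega(x')\Delta
$$

equal $f_\pm$ at $x'=x$, and satisfy (A4) and (A5).

*Two processes.* Let $\pi=E|W_1|\le q/5$. For $v\in[-1,1]$, define on $\mathcal F\times S$

$$
p_v(x',y)=(1-|v|)\,\frac{\bar f(y)-(\pi/q)\mathbf 1_A(x',y)}{1-\pi}+\frac{\mathbf 1_A(x',y)}q\Big(|v|+\frac{40\,v}{r^j}\,\omega(x')\Delta(y)\Big).
$$

The set $A$ has measure $q$ under $\mu\otimes\mathrm{Leb}$. So $p_v$ is a probability density with respect to this measure, and

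$$
0\le p_v\le2+2|v|\mathbf 1_A/q .\tag{7}
$$

Under $P_\pm$, draw $W$ and then, given $W$, draw the $Z_i$ independently with densities $p_{\pm W_i}$. Both processes are strictly stationary. By (5), $Ep_{\pm W_1}=\bar f\pm\omega\Delta$. Thus $X_1$ has law $\mu$ and the conditional densities are $f_\pm^{x'}$.

*Assumption (A2).* Take an event depending on $(Z_i)_{i\le l}$ and one depending on $(Z_i)_{i\ge l+k}$. They are independent given $W$, so the covariance of their indicators equals the covariance of their conditional probabilities given $W$. These are $[0,1]$-valued functions of $(W_i)_{i\le l}$ and $(W_i)_{i\ge l+k}$ respectively. Writing each as an integral of indicators shows that the covariance is at most $\alpha_k$ in absolute value.

*Assumption (A3).* Let $A'=B(x,h')\times I'$ and $q'=\phi(h')|I'|$. Put $\varrho_1=\phi(\min(h,h'))/\phi(h)$, $\varrho_2=|I\cap I'|/r$ and $\varrho=\varrho_1\varrho_2$. Then $\varrho_1,\varrho_2\le1$ and $q\varrho\le q'$. By (7), $p_v$ gives $A'$ mass at most $2q'+2|v|\varrho$. For $i\ne k$, (5) then yields

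$$
P_\pm(Z_i\in A',Z_k\in A')\le4q'^2+8q'\pi\varrho+\tfrac45\chi\varrho^2\le\tfrac{28}5q'^2+\tfrac45(\phi(h)\varrho_1)^{\gamma_1}(r\varrho_2)^{\gamma_2}\le7\phi(h')^{\gamma_1}|I'|^{\gamma_2}.
$$

Hence $P_\pm\in\mathcal P$.

*Le Cam's two-point argument.* The laws $P_\pm^{(n)}$ of the sample are obtained from those of $\pm(W_1,\dots,W_n)$ by the same Markov kernel. So $\int\min(dP_+^{(n)},dP_-^{(n)})\ge\mathcal A_n(W)$. Since $\theta_+-\theta_-=2\lambda$, every estimator $\theta^*$ satisfies

$$
E_+|\theta^*-\theta_+|^p+E_-|\theta^*-\theta_-|^p\ge\lambda^p\mathcal A_n(W).\qquad∎
$$

**Proof of Lemma 5.** Both parts use the following observation. Let $e_{l,s}$, for $0\le l\le J$ and $s\in\mathbb Z$, be independent variables whose law depends only on $l$. Put $\epsilon_l=P(e_{l,s}\ne0)$. Let $W_i$ be a fixed function of the window $(e_{l,s}:0\le l\le J,\ i-m_l<s\le i)$, where the $m_l$ are positive integers. Then $W$ is strictly stationary, and its mixing coefficients satisfy

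$$
\alpha_W(k)\le\sum_l(m_l-k)_+\,\epsilon_l .\tag{8}
$$

To see this, recompute $(W_i)_{i\ge k}$ after replacing every $e_{l,s}$ with $s\le0$ by zero. The new sequence is independent of $(W_i)_{i\le0}$. It differs from the old one with probability at most the right side of (8). Let $F_0$ be an event of the past, $F$ an event of the future, and $F'$ its recomputed version. Then

$$
\mathrm{Cov}(\mathbf 1_{F_0},\mathbf 1_F)=E\big[(\mathbf 1_{F_0}-P(F_0))(\mathbf 1_F-\mathbf 1_{F'})\big],
$$

and (8) follows.

**(i)** The quantities $q,t,\chi,w,D$ are evaluated at $r$. We choose an amplitude $\rho\le1$, masses $u_l=2^lu_0$ and durations $m_l$, for $0\le l\le J$. Write $\Sigma=\sum_lu_lm_l$. The choice will satisfy

$$
u_J\le1,\qquad t\le\rho u_0\le\rho u_J\le q,\qquad\rho^2\Sigma\ge\frac{q+D}4\ge\frac{nt^2}4 .\tag{9}
$$

The last inequality is the assumption $N(r)\ge n$.

*Case $D<q$.* Take $J=0$, $\rho=1$, $u_0=q$ and $m_0=1$. Then (9) is clear.

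*Case $D\ge q$.* Take $\rho=t/w$, $u_0=w$ and $m_l=1+\#\{k:\alpha_k>u_l\}$. Let $J$ be the largest integer with $\rho^2u_J\le\chi$. If $\chi\ge t$, then $\rho=1$ and $t=u_0\le u_J\le\chi\le q$. If $\chi<t$, then $\rho^2u_0=\chi$, so $J=0$, $u_J=w\le1$ and $\rho u_J=t$. This proves the first two parts of (9).

For the third part, fix $k$ with $\alpha_k>w$, and let $l\le J$ be the largest index with $u_l<\alpha_k$. If $l=J$, then $\rho^2u_l>\chi/2$. If $l<J$, then $\rho=1$ and $u_l\ge\alpha_k/2$. Therefore

$$
\rho^2\Sigma\ge\sum_{k:\,\alpha_k>w}\ \sum_{l:\,u_l<\alpha_k}\rho^2u_l\ge\frac D2\ge\frac{q+D}4 .
$$

*The process.* In both cases put $\delta_l=tm_l/(2\rho\Sigma)$. Since $\rho\Sigma\ge\rho u_lm_l\ge tm_l$, we have $\delta_l\le1/2$. Moreover,

$$
\rho\sum_lu_l\delta_l=\frac t2,\qquad\sum_l\frac{u_l\delta_l^2}{m_l}=\frac{t^2}{4\rho^2\Sigma}\le\frac1n .\tag{10}
$$

Let $e_{l,s}$ take values in $\{-1,0,1\}$, with

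$$
P(e_{l,s}=\pm1)=\frac{u_l(1\pm\delta_l)}{20\,m_l}.
$$

If exactly one variable in the window of $i$ is nonzero, let $W_i$ be $\rho$ times that variable. Otherwise let $W_i=0$.

*Admissibility.* A window contains a nonzero variable with probability at most $\sum_lu_l/10\le u_J/5\le1/5$. By independence and (10),

$$
EW_1\ge\frac45\cdot\frac\rho{10}\sum_lu_l\delta_l=\frac t{25},\qquad E|W_1|\le\frac{\rho u_J}5\le\frac q5 .
$$

In the first case the $W_i$ are independent, and $E|W_iW_k|\le q^2/25\le\chi/5$. In the second case $E|W_iW_k|\le EW_1^2\le\rho^2u_J/5\le\chi/5$. In that case $m_l>k$ holds exactly when $u_l<\alpha_k$, so (8) gives

$$
\alpha_W(k)\le\frac1{10}\sum_{l:\,u_l<\alpha_k}u_l\le\alpha_k .
$$

Multiply $W$ by a constant in $(0,1]$ so that $EW_1=t/40$. The resulting sequence is $r$-admissible.

*Distance between the two laws.* Changing the sign of every $e_{l,s}$ changes the sign of $W$. The Kullback–Leibler divergence between the laws of $e_{l,s}$ and $-e_{l,s}$ is

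$$
\frac{u_l\delta_l}{10m_l}\log\frac{1+\delta_l}{1-\delta_l}\le\frac{3u_l\delta_l^2}{10m_l}.
$$

The vector $(W_1,\dots,W_n)$ involves fewer than $n+m_l$ variables of level $l$. By (10), the divergence between its law and that of its negative is at most

$$
\frac3{10}\Big(n\sum_l\frac{u_l\delta_l^2}{m_l}+\sum_lu_l\delta_l^2\Big)\le\frac3{10}\Big(1+\frac12\Big)<\frac12 .
$$

Pinsker's inequality gives $\mathcal A_n(W)\ge1/2$.

**(ii)** Here $r=1$, so $t=q$. Let the $e_s$ be independent Bernoulli variables with mean $\alpha_{2n}/(4n)$. Put $\zeta_i=\max_{i-2n<s\le i}e_s$, so that $E\zeta_i\le1/2$. Define

$$
W_i=\frac t{40}\cdot\frac{1-\zeta_i}{1-E\zeta_i}\in[0,q/20].
$$

Then (5) holds, because $q^2\le\chi$. By (8), $\alpha_W(k)\le(2n-k)_+\,\alpha_{2n}/(4n)\le\alpha_k$.

If $e_s=1$ for some $s$ with $-n<s\le0$, then $W_1=\dots=W_n=0$. Both laws therefore give the origin mass at least $1-\exp(-\alpha_{2n}/4)\ge\alpha_{2n}/8$. ∎

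**Proof of Lemma 6.** We use Theorem 6.3 of Rio (2017) in the following form. Let $s>2$, let $\xi_i=F(Z_i)-EF(Z_i)$ with $F$ bounded, and let $Q$ be the generalised inverse of $z\mapsto P(|\xi_1|>z)$. Then

$$
E\Big|\sum_{i=1}^n\xi_i\Big|^s\le C_s\Big(\sum_{i,k=1}^n|\mathrm{Cov}(\xi_i,\xi_k)|\Big)^{s/2}+C_s\,n\int_0^1\big(1+\#\{k\ge1:2\alpha(k)>u\}\big)^{s-1}Q(u)^s\,du .
$$

Write $g=h_H$. Suppose that $|F|\le C\mathbf 1_A$, where $A=B(x,h_K)\times[y-g,y+g]$ and $y\in S'$. By (A4), $P(A)\le C\bar q$. By (A3) and (6), the covariance at lag $k\ge1$ is at most $C\min(\bar\chi,k^{-a})$ in absolute value. Since $a>1$, the double sum is at most $Cn(\bar q+\bar\chi^{1-1/a})$.

Also $Q(u)\le C\mathbf 1_{\{u<C\bar q\}}+C\bar q$, and the bracket in the integral is at most $Cu^{-1/a}$. Since $s-1<a$, the integral is at most $C\bar q^{1-(s-1)/a}$. Hence $\|\sum_i\xi_i\|_s\le Cn\bar q\sigma$.

Apply this with $F(Z_i)=K_iH((y-Y_i)/g)$, and again with $H$ replaced by its almost everywhere derivative, which is bounded. Since $g\,EK_1\ge c\bar q$, we get

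$$
\|G(y)-EG(y)\|_s\le C\sigma,\qquad\|G'(y)-EG'(y)\|_s\le C\sigma/g .
$$

For any $y_0\in I$,

$$
\sup_{y\in I}|G(y)-EG(y)|\le|G(y_0)-EG(y_0)|+\int_I|G'(y)-EG'(y)|\,dy .
$$

Minkowski's inequality completes the proof. ∎
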